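# When Is It Safe to Over-Specify Smoothness in Regularized Least Squares Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study clipped regularized least squares regression with a Sobolev kernel of order $m$ on Besov balls $B^s_{r,\infty}$, where $2\le r\le\infty$, $s>d/r$, and $m>s-d/r+d/2$. For every reverse doubling input distribution on the unit cube, we determine the risk up to logarithmic factors. The lower bound holds for every data-dependent regularization parameter. If, in addition, the $L^q$-spectrum of the input distribution exists and is differentiable on $(0,1)$, the minimax exponent is attained for all such $s$ and $m$ if and only if the spectrum is affine on $(0,r/(r-2))$. If the spectrum is strictly convex, every such $m$ loses a power of the sample size, even on Hölder balls. Finally, for $r=2$ and an arbitrary Lebesgue density, the minimax rate is attained if and only if the density is essentially bounded.

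## 1 Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $X\times[-1,1]$, where $X:=[0,1)^d$. We write $\nu$ for the marginal distribution on $X$ and $f_P^*$ for the regression function. Given a reproducing kernel Hilbert space (RKHS) $H$, the regularized least squares method computes

$$f_{D,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2.\tag{1}$$

We evaluate a function $g$ by the excess risk $\mathcal E_P(g):=\|\widehat g-f_P^*\|^2_{L_2(\nu)}$ of its clipped version $\widehat g:=\max\{-1,\min\{1,g\}\}$.

Steinwart, Hush, and Scovel [14] obtained the rate $n^{-\beta/(\beta+p)}$ for this method. They assume that the eigenvalues of the integral operator are $O(i^{-1/p})$, that the supremum norm satisfies an interpolation inequality, and that

$$A_2(\lambda):=\inf_{g\in H}\ \lambda\|g\|_H^2+\|g-f_P^*\|_{L_2(\nu)}^2$$

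is $O(\lambda^\beta)$. Their main example is the Sobolev space $H=W^m$ together with a density bounded away from $0$ and $\infty$. For $f_P^*\in B^s_{2,\infty}$ and $m>s>d/2$, the order $m$ then cancels, and the rate is the optimal $n^{-2s/(2s+d)}$. They conclude that over-specifying the smoothness is safe, so that only $\lambda$ has to be tuned.

This conclusion has since been extended to unclipped estimators, stronger norms, and rougher targets [5, 20], and to quasi-uniform fixed designs [19]. For less regular inputs, there are upper bounds for Gaussian kernels [3, 7] and for norm-constrained methods [15]. Moreover, [8, 9] determine the approximation order of Sobolev embeddings into $L_2(\nu)$ for general $\nu$. These results do not identify the distributions for which $m$ cancels. That requires a lower bound for the method (1) itself. Variance bounds such as the one in [10] concern the unclipped estimator under an embedding assumption, and they do not cover a $\lambda$ that depends on the labels.

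The goal of this work is to find the rate for each individual $\nu$ in a large class, and thereby to characterize when over-specification is safe. Roughly speaking, (1) fits the data on a cube of side $\ell$ and mass $w$ when $w\ell^{2m-d}\ge\lambda$. For splines and smooth densities, this is the local bandwidth found by Silverman [13]. Thus $\lambda$ sets the overall resolution, but $m$ decides how the resolution varies between heavy and light cubes. If the bias and the variance come from cubes of different local dimension, tuning $\lambda$ cannot make up for a wrong $m$.

Section 2 presents the results and some examples. The upper bounds are proved in Section 3 and the lower bounds in Section 4. In Section 5 we compute the exponents.

## 2 Results

Throughout, $H$ is an RKHS on $\mathbb R^d$ with kernel $k$ that equals $W^m(\mathbb R^d)$ with equivalent norms, where $m>d/2$ is real. Matérn kernels are examples. We fix $r\in[2,\infty]$ and $s>d/r$, and write

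$$F:=\{f:\|f\|_{B^s_{r,\infty}(\mathbb R^d)}\le1,\ \|f\|_\infty\le1/2\}.$$

The case $r=2$ is the scale considered in [14], while $r=\infty$ gives Hölder–Zygmund balls. We further write

$$u:=2s-\frac{2d}r,\qquad v:=2m-d,\qquad\kappa:=1-\frac2r,\qquad m_*:=s-\frac dr+\frac d2 .$$

We always assume $m\ge m_*$, that is, $v\ge u$, and we call $m$ *over-specified* if $m>m_*$. For $r=2$ we have $m_*=s$.

Let $\mathcal P$ be the set of distributions with marginal $\nu$ and $f_P^*\in F$. We consider

$$R_n^-:=\sup_{P\in\mathcal P}\mathbb E\inf_{\lambda>0}\mathcal E_P(f_{D,\lambda})\ \le\ R_n^+:=\inf_{\lambda>0}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(f_{D,\lambda}).$$

A lower bound on $R_n^-$ applies to every rule for choosing $\lambda$. It also applies to all regularizers $\lambda\|f\|_H^q$ of [14], since their solutions lie in the closure of the path $\{f_{D,\lambda}:\lambda>0\}$.

For $\ell\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal D_\ell$ be the set of half-open dyadic cubes of side $\ell$, and for $w>0$ let

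$$J(\ell,w):=\#\{Q\in\mathcal D_\ell:\nu(Q)\ge w\}.$$

With the convention $0^0:=0$, we define for $\lambda\in(0,1]$

$$\mathcal A(\lambda):=\sup\big\{J(\ell,w)^\kappa\,w\,\ell^u:\ w\ell^v\le\lambda\big\},\qquad
\mathcal N_n(\lambda):=\sum_\ell J\big(\ell,\max\{\lambda\ell^{-v},1/n\}\big),$$

and

$$\psi_n:=\inf_{\lambda\in(0,1]}\Big(\mathcal A(\lambda)+\frac{\mathcal N_n(\lambda)}n\Big).$$

Finally, $\nu$ is *reverse doubling* if there is a $\theta_0\in(0,1)$ such that $\nu(B(x,\theta_0h))\le\frac12\nu(B(x,h))$ for all $x\in\mathbb R^d$ and $h\le1$. This excludes atoms, but it requires neither a density nor the doubling property.

**Theorem 1** *For every $\nu$ and $m\ge m_*$, there is a constant $C$ such that $R_n^+\le C(\log n)^3\psi_n$ for all $n\ge2$. If $\nu$ is reverse doubling and $m>m_*$, then there is a constant $C'$ such that, for all sufficiently large $n$,*

$$R_n^-\ge(\log n)^{-C'}\psi_n .$$

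To obtain an exponent, we use the $L^q$-spectrum

$$\tau(t):=\lim_{\ell\to0}\frac{\log\sum_{Q\in\mathcal D_\ell}\nu(Q)^t}{\log(1/\ell)},\qquad t>0.$$

We call $\nu$ *admissible* if it is reverse doubling, this limit exists for all $t>0$, and $\tau$ is differentiable on $(0,1)$. Then $\tau$ is convex and strictly decreasing, and $\tau(1)=0$. By a *tangent* we mean a pair $(a,b)$ such that $t\mapsto b-at$ touches $\tau$ at a point of differentiability. We define $p,p_*\in(0,1)$ and $\beta$ by

$$\tau(p)=vp,\qquad\tau(p_*)=up_*,\qquad\beta:=\inf_{\text{tangents}}\frac{a+u-\kappa b}{a+v}.\tag{2}$$

**Theorem 2** *Let $\nu$ be admissible. Then the minimax expected excess risk over $\mathcal P$ is $n^{-\rho_*+o(1)}$, where*

$$\rho_*:=\frac{1-\kappa p_*}{1+(1-\kappa)p_*},$$

*and for $m=m_*$ we have $R_n^+=n^{-\rho_*+o(1)}$. For $m>m_*$, both $R_n^-$ and $R_n^+$ equal $n^{-\rho+o(1)}$, where*

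$$\rho:=\max_{t\in[p,1]}\ \beta\cdot\frac{v(1-t)+\tau(t)}{\beta v+\tau(t)} .\tag{3}$$

At $t=p$, the expression in (3) takes the form $\beta/(\beta+p)$ known from [14]. This is the maximum if $\tau$ is affine on $(0,1)$. The other values of $t$ account for cubes of mass below $1/n$, which typically contain no sample.

We can now give the characterization. Here $1/\kappa=r/(r-2)$ is read as $\infty$ for $r=2$.

**Theorem 3** *Let $\nu$ be admissible and $r\in[2,\infty]$. Then $\rho\le\rho_*$, and the following are equivalent:*

*i) We have $\rho=\rho_*$ for all $s>d/r$ and all $m>m_*$.*

*ii) The spectrum $\tau$ is affine on $(0,1/\kappa)$.*

*Moreover, if $\rho=\rho_*$ for a single pair $(s,m)$ with $m>m_*$, then $\tau$ is affine on the non-degenerate interval $[p_*,(1-\beta)/\kappa)$. In particular, if $\tau$ is strictly convex, then $\rho<\rho_*$ for every over-specified $m$.*

As a first example, let $\nu$ be a finite mixture of Ahlfors regular distributions of dimensions $d_i>0$, such as uniform distributions on compact manifolds. Then $\nu$ is admissible and $\tau(t)=\max_id_i(1-t)$. If all $d_i$ agree, over-specification is safe for every $r$. Otherwise, it is always safe for $r=\infty$ and never safe for $r=2$. For instance, mix the uniform distributions on the unit square and on a segment, and take $r=2$ and $s=3/2$. Then $\rho_*=3/5$, whereas

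$$\rho=\frac{2m}{4m-1},$$

which decreases to $1/2$ as $m\to\infty$.

One might attribute this loss to measuring smoothness in $L_2(dx)$ and risk in $L_2(\nu)$. However, let $d=1$, and let the binary digits of $x$ be independent with mean $\omega\in(0,1)\setminus\{1/2\}$. This distribution is admissible, and $\tau(t)=\log_2(\omega^t+(1-\omega)^t)$ is strictly convex. Hence every over-specified order loses a power of $n$ even on Hölder balls, whose definition involves no measure.

Our last result concerns the density assumption of [14]. It needs no regularity of the density and has no logarithmic gap.

**Theorem 4** *Let $r=2$ and $m>s>d/2$, and let $\nu$ have a Lebesgue density. Then the minimax risk over $\mathcal P$ has order $n^{-2s/(2s+d)}$. If the density is essentially bounded, then $R_n^+=O(n^{-2s/(2s+d)})$. Otherwise,*

$$n^{2s/(2s+d)}R_n^-\to\infty .$$

Thus, for rates in expectation, the lower bound on the density can be dropped, while the upper bound cannot be weakened.

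Finally, note that the kernel is fixed in all our results, and that the regression functions in the lower bounds may depend on $n$. We do not treat $m<m_*$ or a data-dependent kernel width.

## 3 Proofs of the Upper Bounds

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $H$, $d$, $s$, and $r$. For a cube $Q$, we write $\ell_Q$ for its side and $KQ$ for the concentric cube of side $K\ell_Q$. Moreover, $\Pi$ is the space of polynomials of degree less than $m$, and $M:=\dim\Pi$.

We need the local polynomial approximation of Sobolev functions, see [1, 2]. There are linear maps $\pi_Q:H\to\Pi$ such that, for every family of disjoint dyadic cubes in $X$,

$$\sum_Q\ell_Q^{-v}\,\sup_Q|g-\pi_Qg|^2\le C\|g\|_H^2,\qquad g\in H.\tag{4}$$

Note that $\mathcal N_n(\lambda)$ is the cardinality of

$$\mathcal T:=\{Q\subset X\text{ dyadic}:\ \nu(Q)\ell_Q^v\ge\lambda,\ \nu(Q)\ge1/n\}.$$

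This set is a finite tree with root $X$. Passing from cubes to their parents, and using $J(\ell,w)\le\min\{\ell^{-d},1/w\}$, respectively, we find

$$\mathcal N_n(2^{-v}\lambda)\le(2^d+1)\,\mathcal N_n(\lambda),\qquad\mathcal N_n(\lambda)\le C\lambda^{-d/(2m)}.\tag{5}$$

The first lemma uses the adaptive partitions of [1, 8], stopped at mass $1/n$.

**Lemma 5** *Let $G$ be the Gram matrix of $n'\le2n$ independent samples from $\nu$, and let $S:=G(G+n\lambda)^{-1}$, where $\lambda\in(0,1]$. Then $\mathbb E\operatorname{tr}S\le C\mathcal N_n(\lambda)$.*

**Proof:** The maximal dyadic subcubes of $X$ outside $\mathcal T$ partition $X$ into at most $2^d\mathcal N_n(\lambda)$ cells. Call a cell light if its mass is below $1/n$. All other cells satisfy $\nu(Q)\ell_Q^v<\lambda$.

Let $V\subset\mathbb R^{n'}$ be spanned by the sample vectors of the functions that belong to $\Pi$ on each cell, and by the coordinate vectors of the samples in light cells. Then $\mathbb E\dim V\le(M+2)2^d\mathcal N_n(\lambda)$. Let $U$ be the orthogonal projection onto $V^\perp$ and $E:H\to\mathbb R^{n'}$ be the sampling operator. Since $G=EE^*$, $S\preceq I$, and $S\preceq G/(n\lambda)$, we have

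$$\operatorname{tr}S\le\dim V+\frac{\|UE\|_{\rm HS}^2}{n\lambda}.$$

Now $UE=UE'$, where $(E'g)_i:=0$ if the cell $Q$ of $x_i$ is light, and $(E'g)_i:=(g-\pi_Qg)(x_i)$ otherwise. By (4),

$$\mathbb E\|E'\|_{\rm HS}^2\le Cn\sum_{Q\text{ not light}}\nu(Q)\ell_Q^v\le Cn\lambda\,\mathcal N_n(\lambda).\qquad∎$$

The next lemma adapts the leave-one-out argument for truncated least squares from [6, 12].

**Lemma 6** *For all $P$ with marginal $\nu$ and all $\lambda\in(0,1]$, we have $\mathbb E\,\mathcal E_P(f_{D,\lambda})\le A_2(\lambda)+C\mathcal N_n(\lambda)/n$.*

**Proof:** Draw $n+1$ samples. Let $\tilde f$ minimize $n\lambda\|f\|_H^2+\sum_{i\le n+1}(y_i-f(x_i))^2$, and let $f_i$ solve (1) for the sample without its $i$th point. With $S$ as in Lemma 5, the leave-one-out identity reads

$$y_i-\tilde f(x_i)=(1-S_{ii})\big(y_i-f_i(x_i)\big).$$

The loss $l_i:=(y_i-\widehat{f_i}(x_i))^2$ is at most $4$ and at most the unclipped loss. Hence $l_i\le(y_i-\tilde f(x_i))^2+8S_{ii}$. For every $g\in H$, this gives

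$$\sum_il_i\le n\lambda\|g\|_H^2+\sum_i\big(y_i-g(x_i)\big)^2+8\operatorname{tr}S.$$

Take expectations, divide by $n+1$, subtract the Bayes risk, and apply Lemma 5. ∎

**Lemma 7** *For all $P\in\mathcal P$ and $\lambda\in(0,1]$, we have $A_2(\lambda)\le C\log^3(2/\lambda)\,\mathcal A(\lambda)$.*

**Proof:** Expand $f_P^*$ in sufficiently smooth, compactly supported wavelets, and collect the terms that belong to the same cube. The wavelet characterization of Besov and Sobolev spaces [11] gives $f_P^*=\sum_\ell\sum_{Q\in\mathcal D_\ell}f_Q$, where $f_Q$ is supported in $K_0Q$ for a fixed odd $K_0$, and numbers $b_Q\ge0$ such that

$$\|(b_Q)_{Q\in\mathcal D_\ell}\|_r\le1,\qquad\|f_Q\|_\infty^2\le Cb_Q^2\ell_Q^u,\qquad\Big\|\sum_{Q\in\mathcal S}f_Q\Big\|_H^2\le C\sum_{Q\in\mathcal S}b_Q^2\ell_Q^{u-v}$$

for all finite sets $\mathcal S$. Let $g$ be the sum of those $f_Q$ with $\nu(K_0Q)\ell_Q^v>\lambda$. The supports have bounded overlap on each level, so this choice of $g$ yields

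$$A_2(\lambda)\le C\Big(\sum_\ell\sqrt{\Sigma_\ell}\Big)^2,\qquad\Sigma_\ell:=\ell^u\sum_{Q\in\mathcal D_\ell}b_Q^2\min\{\nu(K_0Q),\lambda\ell^{-v}\}.$$

At most $K_0^dJ(\ell,K_0^{-d}w)$ cubes of $\mathcal D_\ell$ satisfy $\nu(K_0Q)\ge w$. By Hölder's inequality,

$$\Sigma_\ell\le C\int_0^{\min\{1,\lambda\ell^{-v}\}}\ell^uJ(\ell,K_0^{-d}w)^\kappa\,dw .$$

The integrand is at most $\min\{\ell^{-d},C\mathcal A(\lambda)/w\}$. We split the integral at $w=\lambda\ell^d$ and use $\mathcal A(\lambda)\ge\lambda$, which follows by taking $\ell=1$ and $w=\lambda$ in the definition. This gives $\Sigma_\ell\le C\mathcal A(\lambda)\log(2/(\lambda\ell^d))$. We apply this bound on the $O(\log(2/\lambda))$ levels with $\ell^u\ge\lambda$, and the trivial bound $\Sigma_\ell\le C\ell^u$ on the others. ∎

**Proof of the upper bound in Theorem 1:** The function $\mathcal A$ is non-decreasing, while $\mathcal A(\lambda)/\lambda$ is non-increasing because $J(\ell,w)$ is non-increasing in $w$. Moreover, $J(\ell,w)\le\min\{\ell^{-d},1/w\}$ gives

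$$\lambda\le\mathcal A(\lambda)\le\sup_\ell\ell^u\min\{1,\lambda\ell^{-2m}\}\le\lambda^{u/(2m)}.$$

Let $\lambda_n$ be the largest number $2^{-jv}$, $j\ge0$, with $\mathcal A(\lambda_n)\le\mathcal N_n(\lambda_n)/n$. For $n\ge2$ we have $j\ge1$, so the opposite inequality holds at $2^v\lambda_n$. Together with (5) and the properties above, this shows

$$\mathcal A(\lambda_n)\asymp\frac{\mathcal N_n(\lambda_n)}n\asymp\psi_n,\qquad cn^{-2m/u}\le\lambda_n\le Cn^{-1/2}.\tag{6}$$

Now apply Lemmas 6 and 7 with $\lambda=\lambda_n$. ∎

## 4 Proofs of the Lower Bounds

For $f\in F$, let $P_f\in\mathcal P$ be the distribution with $y=f(x)+\xi/2$, where $\xi$ is an independent Rademacher variable. We will show that small values of $\lambda$ fit the noise, while large values produce functions whose norm is too small to approximate $f$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals $1$ on $[-\frac14,\frac14]^d$. Let $\chi_Q$ be its copy rescaled to the cube $Q$. For disjoint cubes $Q_j$ of common side $\ell\le2$, we have

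$$\Big\|\sum_jb_j\chi_{Q_j}\Big\|_H^2\le C\ell^{-v}\|b\|_2^2,\qquad\Big\|\sum_jb_j\chi_{Q_j}\Big\|_{B^s_{r,\infty}}^2\le C\ell^{-u}\|b\|_r^2.\tag{7}$$

Indeed, the corresponding bounds for Sobolev norms of integer order follow by scaling, and (7) follows by interpolation.

Let $K\ge3$ be an odd integer that depends only on $H$ and is fixed in the proof of Theorem 10. We call $Q_1,\dots,Q_N\in\mathcal D_\ell$ an *$(N,\ell,w,B)$-family* if the cubes $KQ_j$ are disjoint and

$$w\le\nu(Q_j)\le\nu(KQ_j)\le Bw,\qquad j=1,\dots,N.$$

**Lemma 8** *If $J(\ell,w_0)\ge1$, then there is an $(N,\ell,w,4K^d)$-family with $w\ge w_0$ and $N\ge cJ(\ell,w_0)/\log^{d+1}(2/w_0)$.*

**Proof:** Start at a cube $Q\in\mathcal D_\ell$ of mass at least $w_0$. As long as $KQ$ contains a cube of $\mathcal D_\ell$ with mass greater than $2\nu(Q)$, move to that cube. The walk stops after at most $\log_2(1/w_0)$ steps, at a cube with $\nu(KQ)\le2K^d\nu(Q)$. Hence each terminal cube is reached from at most $C\log^d(2/w_0)$ starting cubes. Sort the terminal cubes by the interval $[2^iw_0,2^{i+1}w_0)$ that contains their mass and by their position modulo $K$, and keep the largest class. ∎

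The next lemma provides uniformity in $\lambda$. For a single matrix, it is the estimate for the distance of a random sign vector from a subspace used in [17].

**Lemma 9** *Let $T\le n$, and let $A_\lambda$ be $T\times(n+1)$ matrices indexed by an interval. Assume that their entries are polynomials in $\lambda$ of degree at most $n$, divided by a common non-vanishing function, and that $A_\lambda A_\lambda^\top\succeq\sigma^2I$ for some $\sigma>0$. Let $\zeta:=(\xi_1,\dots,\xi_n,1)$ with independent Rademacher variables $\xi_i$. Then, with absolute constants $C_0,c_0>0$,*

$$\Pr\big(\exists\lambda:\ \|A_\lambda\zeta\|_2\le\sigma\sqrt T/2\big)\le C_0n^5e^{-c_0T}.$$

**Proof:** The orthogonal projection $U_\lambda:=A_\lambda^\top(A_\lambda A_\lambda^\top)^{-1}A_\lambda$ has rank $T$, and $\|A_\lambda\zeta\|_2\ge\sigma\|U_\lambda\zeta\|_2$. Each entry of $U_\lambda$ is bounded by $1$ and is a quotient of polynomials of degree at most $2n^2$. It therefore has at most $4n^2$ intervals of monotonicity, and its total variation is at most $8n^2$. Hence the curve $\lambda\mapsto U_\lambda$ has length at most $8n^2(n+1)^2$ in the operator norm, and it contains an $(n+1)^{-1/2}$-net of size $O(n^5)$.

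Since $\|\zeta\|_2=\sqrt{n+1}$, it remains to bound the probability of $\|U\zeta\|_2\le\sqrt T/2+1$ for a fixed $U$ in the net. The function $\xi\mapsto\|U\zeta\|_2$ is convex and $1$-Lipschitz, and its second moment is $T$. By Talagrand's inequality [16], it deviates from its median by at least $t$ with probability at most $4e^{-t^2/16}$. The median is thus $\sqrt T+O(1)$, and the assertion follows. ∎

The following theorem is the main step. It holds for every distribution $\nu$.

**Theorem 10** *There is a $\delta>0$, depending only on $H$, with the following property. For every $B\ge1$ there are $c_B>0$ and $n_0$ such that, if $n\ge n_0$ and there is an $(N,\ell,w,B)$-family with $w\ge1/n$ and $N\ge\log^2n$, then all $f\in F$ satisfy*

$$P_f^n\Big(\inf_{0<\lambda\le w\ell^v}\mathcal E_{P_f}(f_{D,\lambda})\ge c_B\frac Nn\Big)\ge\delta .$$

**Proof:** Note that $N\le1/w\le n$, and that $K\ell\le1$ because $N\ge2$.

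*Step 1: Good cubes.* Let $n_j$ be the number of samples in $Q_j$. There is a $\delta_1>0$, depending only on $M$, such that $n_j\ge\max\{8M,nw/2\}$ with probability at least $\delta_1$ for large $n$. For $nw\ge16M$ this follows from Chebyshev's inequality, and otherwise from the Poisson limit of $\mathrm{Bin}(n,1/n)$. On this event, define

$$Z_j:=\Big\{z\in Q_j:\ \pi(z)^2\le\frac{8M}{n_j}\sum_{x_i\in Q_j}\pi(x_i)^2\ \text{ for all }\pi\in\Pi\Big\}.$$

Condition on $n_j$, and add an independent point $z\sim\nu(\cdot\,|Q_j)$ to the samples in $Q_j$. Consider the orthogonal projection of $\mathbb R^{n_j+1}$ onto the value vectors of $\Pi$, and let $\Lambda_z$ be its diagonal entry belonging to $z$. Then

$$\pi(z)^2\le\Lambda_z\Big(\pi(z)^2+\sum_{x_i\in Q_j}\pi(x_i)^2\Big),\qquad\pi\in\Pi.$$

By exchangeability, $\mathbb E\Lambda_z\le M/(n_j+1)$. With probability at least $3/4$ we thus have $\Lambda_z\le4M/n_j\le1/2$, which implies $z\in Z_j$. Consequently, $\nu(Z_j)\ge w/2$ with conditional probability at least $1/2$.

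Call $j$ *good* if $n_j\ge\max\{8M,nw/2\}$, if $\nu(Z_j)\ge w/2$, and if $KQ_j$ contains at most $B'nw$ samples, where $B':=4B/\delta_1$. By Markov's inequality, each $j$ is good with probability at least $\delta_1/4$. Hence, with probability at least $\delta_1/8$, the number $T$ of good indices satisfies $T\ge\delta_1N/8$. We fix such inputs $x_1,\dots,x_n$ and label the good indices $1,\dots,T$.

*Step 2: The prediction matrix.* Fix points $z_j\in Z_j$ for $j\le T$, and write $\|\cdot\|_n$ for the empirical $L_2$-norm. Applying the definition of $Z_j$ to $\pi_{Q_j}e$ and using (4), we obtain

$$\sum_{j\le T}e(z_j)^2\le C\big(w^{-1}\|e\|_n^2+\ell^v\|e\|_H^2\big),\qquad e\in H,\tag{8}$$

where $C$ depends on neither $K$ nor $B$.

For $b\in\mathbb R^T$, let $g:=\sum_jb_j\chi_{KQ_j}$, so that $g(z_j)=b_j$. Let $g_\lambda$ solve (1) for the labels $\Phi b:=(g(x_i))_{i\le n}$, and put $e:=g-g_\lambda$. Comparing the objective values of $g_\lambda$ and $g$ gives $\|e\|_n^2\le\lambda\|g\|_H^2$ and $\|e\|_H\le2\|g\|_H$. For $\lambda\le w\ell^v$, (8) and (7) therefore yield

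$$\sum_{j\le T}\big(b_j-g_\lambda(z_j)\big)^2\le C\ell^v\|g\|_H^2\le CK^{-v}\|b\|_2^2 .$$

We fix $K$ so that $CK^{-v}\le1/4$.

The matrix $W_\lambda:=(k(z_j,x_i))_{j,i}\,(G+n\lambda)^{-1}$ maps labels to predictions at the points $z_j$. We have shown that $\|I-W_\lambda\Phi\|\le1/2$. Since the indices are good, we also have $\|\Phi\|^2\le B'nw$. It follows that

$$W_\lambda W_\lambda^\top\succeq4\sigma^2I,\qquad\sigma^2:=\frac1{16B'nw}\le\frac1{16}.$$

Under $P_f$, the error vector $(f_{D,\lambda}(z_j)-f(z_j))_j$ equals $A_\lambda\zeta$, where $A_\lambda$ consists of $W_\lambda/2$ and the additional column $W_\lambda(f(x_i))_i-(f(z_j))_j$. Lemma 9 applies to $A_\lambda$ on $(0,w\ell^v]$, with denominator $\det(G+n\lambda)$. It also applies to every matrix formed by a subset of the rows of $A_\lambda$.

*Step 3: Clipping.* Choose an absolute constant $\eta\in(0,1/4)$ such that at most $e^{c_0T/4}$ subsets of $\{1,\dots,T\}$ have at least $(1-2\eta)T$ elements. Let $\Omega$ be the set of noise vectors for which some $\lambda\le w\ell^v$ satisfies

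$$\mathcal E_{P_f}(f_{D,\lambda})<\frac{\eta Tw\sigma^2}8=\frac{\eta T}{128B'n}.$$

Fix a noise vector in $\Omega$ and such a $\lambda$. Since $\|f\|_\infty\le1/2$, an error greater than $\sigma/2$ remains greater than $\sigma/2$ after clipping. Therefore

$$\sum_{j\le T}\nu\big(|f_{D,\lambda}-f|>\sigma/2\ \big|\ Z_j\big)\le\eta T .$$

Now draw $z_j\sim\nu(\cdot\,|Z_j)$ independently. With probability at least $1/2$, at least $(1-2\eta)T$ coordinates of $A_\lambda\zeta$ have modulus at most $\sigma/2$.

On the other hand, for fixed $z_1,\dots,z_T$, Lemma 9 and a union bound over the subsets show that this happens for some $\lambda\le w\ell^v$ with probability at most $C_0n^5e^{-c_0T/4}$ over the noise. By Fubini's theorem, $\Pr(\Omega)\le2C_0n^5e^{-c_0T/4}$. Since $T\ge(\delta_1/8)\log^2n$, this is at most $1/2$ for large $n$. The assertion follows with $\delta:=\delta_1/16$. ∎

We turn to large $\lambda$. Put $c_1:=2^{-d-1}/(M+1)$. For dyadic $\theta\le1/2$, we call $Q\in\mathcal D_h$ *$\theta$-spread* if each of its subcubes in $\mathcal D_{\theta h}$ has mass at most $c_1\nu(Q)$.

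**Lemma 11** *Let $Q_1,\dots,Q_{N'}\in\mathcal D_h$ be $\theta$-spread cubes of mass at least $w'>0$ such that the cubes $3Q_j$ are disjoint. Then there is an $f\in F$, supported in $\bigcup_j3Q_j$ and with $\|f\|_\infty^2\le h^u$, such that all $g\in H$ satisfy*

$$\|g\|_H^2\le c_\theta N'^{\kappa}h^{u-v}\quad\Longrightarrow\quad\mathcal E_{P_f}(g)\ge c_\theta N'^{\kappa}w'h^u .$$

*Here $c_\theta>0$ depends only on $\theta$, $H$, $d$, $s$, and $r$.*

**Proof:** Fix $j$, and sort the subcubes of $Q_j$ of side $\theta h$ by their position modulo $2$. One class has mass at least $2^{-d}\nu(Q_j)$. From this class we greedily form disjoint unions $S_0,\dots,S_M$ of subcubes, each with mass between $c_1\nu(Q_j)$ and $2c_1\nu(Q_j)$.

For any points $z_i\in S_i$, the $M+1$ evaluations at these points are linearly dependent on $\Pi$. The signs of a dependence give an $\varepsilon\in\{\pm1\}^{M+1}$ such that no $\pi\in\Pi$ satisfies $\varepsilon_i\pi(z_i)>0$ for all $i$. If the $z_i\sim\nu(\cdot\,|S_i)$ are independent, some fixed $\varepsilon$ has this property with probability at least $2^{-M-1}$. For this $\varepsilon$, a union bound gives

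$$\sum_{i=0}^M\nu\big(\{z\in S_i:\varepsilon_i\pi(z)\le0\}\big)\ge2^{-M-1}c_1w',\qquad\pi\in\Pi.\tag{9}$$

Let $f$ be the sum of the functions $\alpha\varepsilon_i\chi_{2Q'}$ over all $j$, all $i$, and all subcubes $Q'$ forming $S_i$. There are at most $N'\theta^{-d}$ terms, and their supports are disjoint. By (7), we have $f\in F$ for $\alpha^2:=c'h^uN'^{\,\kappa-1}$ with a sufficiently small $c'=c'(\theta)\le1/4$. Moreover, $f=\alpha\varepsilon_i$ on $S_i$.

If $c_\theta$ is small and $g$ satisfies the norm bound, then (4) gives $\sum_j\sup_{Q_j}|g-\pi_{Q_j}g|^2\le N'\alpha^2/8$. Hence $|g-\pi_{Q_j}g|\le\alpha/2$ on at least half of the cubes $Q_j$. On each of these, $|\widehat g-f|\ge\alpha/2$ on the sets in (9) with $\pi=\pi_{Q_j}g$. Therefore $\mathcal E_{P_f}(g)\ge cN'w'\alpha^2$. ∎

**Corollary 12** *Assume that the hypotheses of Theorem 10 and Lemma 11 hold, and let $f$ be as in Lemma 11. There is a $c_2>0$, depending only on $B$, $\theta$, $H$, $d$, $s$, and $r$, with the following property. If some $\lambda\le w\ell^v$ satisfies, for $P=P_f$,*

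$$A_2(\lambda)+\frac{\mathcal N_n(\lambda)}n\le c_2\,\lambda\,N'^{\kappa}h^{u-v},\tag{10}$$

*then $R_n^-\ge c_2\min\{N/n,\ N'^{\kappa}w'h^u\}$.*

**Proof:** The quantity $\|f_{D,\lambda}\|_H^2=y^\top G(G+n\lambda)^{-2}y$ is non-increasing in $\lambda$. Its mean over the noise is the squared norm of the noiseless solution plus $\frac14\operatorname{tr}G(G+n\lambda)^{-2}$. The first term has expectation at most $A_2(\lambda)/\lambda$, and the second is at most $\operatorname{tr}S/(n\lambda)$.

By Lemma 5, (10), and Markov's inequality, for small $c_2$ the norm bound of Lemma 11 holds for all $f_{D,\lambda'}$ with $\lambda'\ge\lambda$, with probability at least $1-\delta/2$. Theorem 10 covers all $\lambda'\le\lambda$ with probability at least $\delta$. Both events occur together with probability at least $\delta/2$. ∎

**Proof of the lower bound in Theorem 1:** In this proof, constants may depend on $\nu$. Iterating the reverse doubling condition gives a $\gamma>0$ such that

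$$\nu(Q')\le C(\ell_{Q'}/\ell_Q)^\gamma\,\nu(3Q)\tag{11}$$

for all dyadic $Q'\subset Q\subset X$. Let $\lambda:=\lambda_n$ be as in (6), and write $L:=\log n$.

We first construct the family for Theorem 10. The cubes of $\mathcal D_\ell$ with mass at least $\ell^d/2$ carry at least half of the mass, so (11) gives $J(\ell,\ell^d/2)\ge c\ell^{-\gamma}$. For $\ell\asymp n^{-1/(6m)}$ and large $n$, these cubes belong to $\mathcal T$. Hence $\mathcal N_n(\lambda)\ge n^c$. Since $\mathcal T$ has $O(L)$ levels, Lemma 8 applied to its largest level gives an $(N,\ell,w,4K^d)$-family with

$$w\ge1/n,\qquad w\ell^v\ge\lambda,\qquad N\ge cL^{-d-2}\mathcal N_n(\lambda)\ge L^2 .$$

Next we construct the cubes for Lemma 11. Passing to heaviest children shows $J(\ell/2,2^{-d}w)\ge J(\ell,w)$ for all $\ell$ and $w$. Since $v+d=2m$, this implies

$$\mathcal A(\tilde\lambda)\ge2^{-(u+d)j}\mathcal A(\lambda)\qquad\text{for }\tilde\lambda:=2^{-2mj}\lambda,\ j\ge0.$$

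As $v>u$, there is a least $j$ with $2^{(v-u)j}\ge L^{d+5}$. For this $j$,

$$\frac{\mathcal A(\tilde\lambda)}{\tilde\lambda}\ge L^{d+5}\frac{\mathcal A(\lambda)}\lambda,\qquad\mathcal A(\tilde\lambda)\ge L^{-C}\psi_n .$$

Choose $h$ and $w_0$ with $w_0h^v\le\tilde\lambda$ and $J(h,w_0)^\kappa w_0h^u\ge\mathcal A(\tilde\lambda)/2$. The left side of the latter inequality is at most $\min\{h^u,w_0h^{-d}\}$, and $\psi_n\ge1/n$. Hence $w_0\ge n^{-C}$. Lemma 8 thus gives an $(N',h,w',4K^d)$-family with $w'\ge w_0$ and $N'\ge cL^{-d-1}J(h,w_0)$. By (11), its cubes are $\theta$-spread for a $\theta$ that does not depend on $n$. Moreover,

$$\lambda N'^{\kappa}h^{u-v}\ge cL^{-d-1}\lambda\,\frac{\mathcal A(\tilde\lambda)}{\tilde\lambda}\ge cL^4\mathcal A(\lambda),\qquad N'^{\kappa}w'h^u\ge cL^{-d-1}\mathcal A(\tilde\lambda).$$

By Lemma 7 and (6), the left side of (10) is at most $CL^3\mathcal A(\lambda)$. Hence (10) holds for large $n$, and Corollary 12 gives the assertion. ∎

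For the comparison with arbitrary learning methods, we need a standard hypercube bound.

**Lemma 13** *If there is an $(N,\ell,w,B)$-family, then the minimax risk over $\mathcal P$ is at least $c_B\min\{N^\kappa w\ell^u,\ N/n\}$.*

**Proof:** For $\varepsilon\in\{\pm1\}^N$, consider labels in $\{\pm1\}$ with regression function $\alpha\sum_j\varepsilon_j\chi_{2Q_j}$, where $\alpha^2:=c\min\{\ell^uN^{\kappa-1},1/(Bnw)\}$. For small $c$, these functions belong to $F$ by (7). Moreover, the Kullback–Leibler divergence between the sample distributions of neighboring sign vectors is at most $Cn\alpha^2Bw\le1$. By Assouad's lemma [18, Theorem 2.12], every estimator of $\varepsilon$ has maximal expected Hamming error at least $cN$. Given a regression estimate, we estimate $\varepsilon_j$ by the nearer of $\pm\alpha$ in $L_2(\nu|_{Q_j})$. Each wrong sign then contributes at least $w\alpha^2$ to the excess risk. ∎

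**Proof of Theorem 4:** Here $\kappa=0$, and constants may depend on $\nu$. The density is bounded below by a positive constant on a set of positive volume. Hence there is a $b>0$ with $J(\ell,b\ell^d)\ge b\ell^{-d}$ for all $\ell$. Since $\sum_Q\nu(KQ)=K^d$, at most $b\ell^{-d}/2$ cubes satisfy $\nu(KQ)>2K^d\ell^d/b$. Discarding these and keeping the largest class modulo $K$, we obtain for every $\ell$ an $(N,\ell,b\ell^d,2K^d/b^2)$-family with $N\asymp\ell^{-d}$.

Lemma 13 with $\ell\asymp n^{-1/(2s+d)}$ gives the minimax lower bound. Conversely, the $\epsilon$-entropy of $F$ in the supremum norm on $X$ is $O(\epsilon^{-d/s})$, see [4]. Empirical risk minimization over an $\epsilon$-net therefore has risk $O(\epsilon^2+\epsilon^{-d/s}/n)$, which gives the matching upper bound.

If the density is bounded, then $B^s_{2,\infty}=[L_2,W^m]_{s/m,\infty}$ implies $A_2(\lambda)\le C\lambda^{s/m}$. Lemma 6 and (5) with $\lambda=n^{-2m/(2s+d)}$ give the asserted rate.

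If the density is unbounded, it has Lebesgue points $x_0\in X$ with arbitrarily large values $\Lambda\ge1$. Fix a dyadic $\theta$ with $\theta^d<c_1$. For all small $h$, the cube $Q\in\mathcal D_h$ containing $x_0$ is $\theta$-spread, and $\nu(Q)\asymp\nu(3Q)\asymp\Lambda h^d$. Here and below, the constants do not depend on $\Lambda$.

We apply Corollary 12 with this single cube, the family above, and $\lambda:=b\ell^{2m}$. Let $\ell/h$ be the least power of $2$ with $(\ell/h)^{2m}\ge C_1\Lambda$, and then choose $h$ such that $\Lambda h^{2s}\asymp\ell^{-d}/n$. By (5) and $A_2(\lambda)\le\|f\|_{L_2(\nu)}^2\le h^u\nu(3Q)$, the left side of (10) is at most $C\Lambda h^{2s}$, with $C$ independent of $C_1$. The right side is at least $c_2bC_1\Lambda h^{2s}$. Hence (10) holds for a suitable $C_1$. For all large $n$, we conclude that

$$R_n^-\ge c\,\frac{\ell^{-d}}n\ge c\,\Lambda^{(1-\frac sm)\frac d{2s+d}}\;n^{-\frac{2s}{2s+d}} .$$

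Since $\Lambda$ can be arbitrarily large, the assertion follows. ∎

## 5 Computing the Exponents

Let $\nu$ be admissible. Every tangent satisfies $a\ge\gamma>0$ by (11), and $b\le\min\{a,d\}$ because $\tau(1)=0$ and $\tau\le d$. This shows $\beta>0$. The tangent at $p$ has $b>0$, so $\beta\le1$, with strict inequality if $\kappa>0$.

The following lemma is the usual Gärtner–Ellis argument of multifractal analysis.

**Lemma 14** *For every tangent $(a,b)$ there are $w_\ell=\ell^{a+o(1)}$ with $J(\ell,w_\ell)\ge\ell^{-b+o(1)}$ as $\ell\to0$.*

**Proof:** Let $t$ be the point of tangency and $\epsilon>0$. For $t'>0$, the cubes with $\nu(Q)>\ell^{a-\epsilon}$ contribute at most $\ell^{-t'(a-\epsilon)-\tau(t+t')+o(1)}$ to the sum $\sum_Q\nu(Q)^t=\ell^{-\tau(t)+o(1)}$. Since $\tau'(t)=-a$, this contribution is negligible for small $t'$. The same argument with $t-t'$ applies to the cubes with $\nu(Q)<\ell^{a+\epsilon}$. The number of remaining cubes is thus at least $\ell^{-\tau(t)-t(a-\epsilon)+o(1)}=\ell^{-b+t\epsilon+o(1)}$. Now let $\epsilon$ tend to $0$ slowly. ∎

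**Proof of Theorem 2:** Let $m\ge m_*$. We first show

$$\mathcal A(\lambda)=\lambda^{\beta+o(1)}.\tag{12}$$

The lower bound follows from Lemma 14 with $\ell=\lambda^{1/(a+v)+o(1)}$. For the upper bound, assume first that $\kappa>0$, and put $t_\beta:=(1-\beta)/\kappa$. By (2), every tangent satisfies $\kappa(b-at_\beta)\le u-\beta v$. Since $\tau$ is the supremum of its tangents,

$$\kappa\,\tau(t_\beta)\le u-\beta v.\tag{13}$$

Together with $J(\ell,w)\le w^{-t_\beta}\sum_Q\nu(Q)^{t_\beta}$, this gives, for every $\epsilon>0$,

$$J(\ell,w)^\kappa w\ell^u\le C_\epsilon\,\ell^{-\epsilon}(w\ell^v)^\beta .$$

For $\kappa=0$, let $a_\infty$ be the infimum of $a$ over all tangents. Then $\beta=(a_\infty+u)/(a_\infty+v)$, and letting $t\to\infty$ in the definition of $\tau$ shows $\max_{Q\in\mathcal D_\ell}\nu(Q)\le\ell^{a_\infty-o(1)}$. Hence the same estimate holds. As only $w\le1$ matters, we have $\ell^{-\epsilon}\le(w\ell^v)^{-\epsilon/v}$, and (12) follows.

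Now put $x:=\rho/\beta$ and $\lambda:=n^{-x}$. Definition (3) is equivalent to

$$\min_{t\in[p,1]}\Big(t+(x-1)\frac{\tau(t)}v\Big)=1-\rho.\tag{14}$$

Let $t$ be a minimizer. Then $t<1$ because $\rho>0$, and $t_1:=\tau(t)/v$ lies in $[0,t]$. Every $Q\in\mathcal T$ satisfies

$$1\le\big(\nu(Q)\ell_Q^v/\lambda\big)^{t_1}\big(n\nu(Q)\big)^{t-t_1}.$$

Summing over the $O(\log n)$ levels of $\mathcal T$ gives $\mathcal N_n(\lambda)\le n^{1-\rho+o(1)}$. Conversely, Lemma 14 shows for every tangent that

$$\mathcal N_n(\lambda)\ge n^{\,b\min\{x/(a+v),\,1/a\}-o(1)}.\tag{15}$$

Take the tangent at the minimizer $t$. The first order condition in (14) is $(x-1)a\le v$, with equality if $t>p$. The minimum in (15) is therefore $x/(a+v)$. If $t=p$, then $b=p(a+v)$, and the exponent in (15) is $px=1-\rho$. If $t>p$, the exponent is $b/a=t+\tau(t)/a=1-\rho$.

Thus both $\mathcal A(\lambda)$ and $\mathcal N_n(\lambda)/n$ equal $n^{-\rho+o(1)}$. By monotonicity, $\psi_n=n^{-\rho+o(1)}$, and Theorem 1 gives the assertion for $m>m_*$.

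For $m=m_*$, we have $p=p_*$. Every tangent satisfies $b\le p_*(a+u)$, with equality for the tangent $(a_*,b_*)$ at $p_*$. Hence $\beta=1-\kappa p_*$ and $\rho\ge\beta/(\beta+p)=\rho_*$. Theorem 1 gives $R_n^+\le n^{-\rho_*+o(1)}$.

Finally, put $z:=1/(a_*+u+(1-\kappa)b_*)$. Then

$$b_*z=1-\rho_*,\qquad(a_*+u-\kappa b_*)z=\rho_*,\qquad z<1/a_* .\tag{16}$$

Lemmas 14, 8, and 13 with $\ell\asymp n^{-z}$ show that the minimax risk is at least $n^{-\rho_*-o(1)}$. ∎

**Proof of Theorem 3:** Put $\beta_*:=(a_*+u-\kappa b_*)/(a_*+v)$, so that $\beta\le\beta_*$. Applying (15) to $(a_*,b_*)$ and using (16), we obtain

$$1-\rho\ge b_*\min\Big\{\frac{\rho}{\rho_*}\cdot\frac{\beta_*}{\beta}\cdot z,\ \frac1{a_*}\Big\}.$$

If $\rho\ge\rho_*$, the left side is at most $b_*z$. Since $z<1/a_*$, this forces $\rho=\rho_*$ and $\beta=\beta_*$. In particular, we always have $\rho\le\rho_*$.

Assume now that $\rho=\rho_*$ and $v>u$. If $\kappa=0$, then $(a+u)/(a+v)$ is strictly increasing in $a$. Hence $\beta=\beta_*$ implies $a_*=a_\infty$, and $\tau$ is affine on $[p_*,\infty)$. If $\kappa>0$, then $\beta=\beta_*$ and (13) give

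$$\kappa(b_*-a_*t_\beta)=u-\beta v\ge\kappa\,\tau(t_\beta).$$

The tangent at $p_*$ thus also touches $\tau$ at $t_\beta$, and $\tau$ is affine between these points. We have $t_\beta>p_*$ because

$$\kappa(t_\beta-p_*)=\frac{(v-u)(1-\kappa p_*)}{a_*+v}>0 .$$

This proves the statements about a single pair $(s,m)$. Since $\beta\le\beta_*\to0$ as $m\to\infty$, and $p_*\le d/u\to0$ as $s\to\infty$, it also shows that *i)* implies *ii)*.

Conversely, assume *ii)*. Then $\tau(t)=a_*(1-t)$ on $(0,1/\kappa)$, so $b_*=a_*$ and $p=a_*/(a_*+v)$. If $\kappa=0$, there is only one tangent, and $\beta=\beta_*$. If $\kappa>0$, the point $t_0:=(1-\beta_*)/\kappa$ lies in $(0,1/\kappa)$. Hence every tangent satisfies

$$\kappa(b-at_0)\le\kappa(b_*-a_*t_0)=u-\beta_*v,$$

which again gives $\beta=\beta_*$. In both cases,

$$\rho\ge\frac\beta{\beta+p}=\frac{u+(1-\kappa)a_*}{u+(2-\kappa)a_*}=\rho_* .\qquad∎$$
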